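\documentclass[conference,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\bt}{\bar{\tau}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}
\title{Optimal Privacy Amplification with ModelMix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ModelMix, due to Xiao, Wan and Devadas, starts each step of Differentially Private Stochastic Gradient Descent (DP-SGD) from a random mixture of the last two model states, which are kept at least $\tau$ apart. Its amplification theorem gives a privacy loss $\epsilon$ that decays like $1/\sqrt{\tau}$. With Gaussian noise, it also requires a failure probability $\delta$ of order $T/\tau$ after $T$ iterations.

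We improve the decay to $1/\tau$ and allow arbitrarily small $\delta$, changing only the distribution of the mixing weights. For sampling rate $q$, clipping threshold $c$ and step size $\eta$, the resulting guarantee is essentially that of a Gaussian mechanism with signal-to-noise ratio $2\pi qc\eta\sqrt{T}/\tau$. It holds even without additive noise, and no distribution of weights on a window of width $\tau$ improves the constant $2\pi$.

We also determine the privacy loss of the original uniform weights up to constant factors, which shows that no sharper accounting of them can reach our bound. Our upper bounds come from a dimension-free R\'enyi inequality that depends on the mixing distribution only through a Fisher information.
\end{abstract}

\section{Introduction}
\noindent A trained model can reveal information about the records used to train it. Differential Privacy (DP) \cite{DMNS} limits what can be learned about any one record, and DP-SGD \cite{Abadi} is the standard way to enforce it in deep learning. DP-SGD clips each per-sample gradient and perturbs each update. Its analysis assumes a white-box adversary, who sees every intermediate state, and adds up the leakage of all iterations. Any other randomness in an update may reduce this leakage.

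ModelMix \cite{XWD} is built on that possibility. For each coordinate, it takes the window between the last two states, widens it to length at least $\tau$, and starts the gradient step from a uniformly random point of the window. Write $\bt=\tau/\eta$ for the threshold in units of the step size. With the sampling rate, clipping threshold and Gaussian noise level held constant, the amplification theorem \cite[Theorem 4.2]{XWD} states that $T$ iterations are $(\epsilon,\delta)$-DP with
\begin{equation}\label{eq:old}
\epsilon=\tilde O\Big(\frac{T}{\bt}+\sqrt{\frac{T\log(1/\tilde\delta)}{\bt}}\Big),
\qquad
\delta=\tilde O\Big(\frac{T}{\bt}+\tilde\delta\Big).
\end{equation}
The bound is informative only when $\bt\gg T$. Its Laplace version has no such restriction on $\delta$, but needs $l_1$ clipping and has the same $1/\sqrt{\tau}$ decay.

Two questions follow. First, {\em how much privacy can a window of width $\tau$ provide?} Second, {\em how much of it do uniform weights obtain?} The numerical results in \cite{XWD} leave the second question unclear, since they show a decay close to $1/\tau$ when gradients are also truncated in the $l_\infty$ norm.

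\subsection{Our Strategy and Results}
\noindent We treat the law of the mixing weights as a design choice and measure it by the Fisher information of the total perturbation. Throughout, $L=\log(1/\delta)$ and $d$ is the model dimension.
\begin{enumerate}[label=(\alph*), leftmargin=*]
\item Our main result, Theorem \ref{thm:main}, gives an explicit mixing law for which (\ref{eq:old}) is replaced by
\begin{equation}\label{eq:new}
\epsilon=O\Big(\frac{T}{\bt^2}+\frac{\sqrt{TL}+L\sqrt{\log(dT/\delta)}}{\bt}\Big),
\end{equation}
for any $\delta\le 1/2$ and any target $\epsilon=O(1)$. The full statement is non-asymptotic, has explicit constants, and covers every sampling rate. The additive noise may be Gaussian, Laplace or absent.

\item For the original uniform weights, in the setting of (\ref{eq:old}), we prove
\[
\epsilon=O\Big(\frac{T/\bt+L}{\sqrt{\log(2+L\bt/T)}}\Big)
\]
for every $\delta$ and $d$, with a matching lower bound for small $\delta$ (Theorem \ref{thm:uniform}). For a constant $\epsilon$, uniform weights therefore need $\bt\ge T\delta^{-\Omega(1)}$, whereas (\ref{eq:new}) needs only $\bt=\tilde O(\sqrt T)$.

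\item We compute the exact limiting privacy curve of every mixing law, including under $l_\infty$ truncation, and optimize over all laws (Theorems \ref{thm:limit} and \ref{thm:optimal}). The leading constant $2\pi$ in our main result is optimal for a window of width $\tau$.
\end{enumerate}

Section \ref{sec:pre} collects background. Section \ref{sec:alg} presents the algorithm and its utility guarantee. Section \ref{sec:privacy} states the privacy results, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\subsection{Related Works}
\noindent \textbf{Amplification from Training Randomness}: The closest work is \cite{XWD}, and we know of no later improvement of its analysis. Besides (\ref{eq:old}), it gives a numerical R\'enyi accountant for uniform weights, based on a reduction to gradients with one nonzero coordinate. We do not use this reduction, and we do not claim smaller R\'enyi values for uniform weights. Our lower bound applies to the algorithm, so it limits every accountant. Amplification from Markov post-processing and from random initialization is studied in \cite{BBGG} and \cite{WSYSS}.

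\noindent \textbf{Bounded Noise}: Dagan and Kur \cite{DK} showed that i.i.d.\ noise of magnitude $O(\sqrt{TL}/\epsilon)$ suffices for $T$ adaptive scalar queries. The order $1/\tau$ is thus known for $d=1$ without subsampling, with an unspecified constant and a wider range of $\delta$ than ours. We treat subsampled vector updates with $l_2$ sensitivity and find the optimal constant. To our knowledge the constant is new in their setting as well (Corollary \ref{cor:queries}).

\noindent \textbf{Fisher Information and Gaussian Limits}: The squared cosine is the classical minimizer of Fisher information on an interval \cite{Huber,Bickel}. Farokhi and Sandberg \cite{FS} use Fisher information itself as a privacy measure for bounded noise. Its role in DP at small sensitivity or in high dimension appears in \cite{Schrodinger,DSZ}, and \cite{Cactus,Gilani} optimize noise under an average cost constraint. Privacy central limit theorems are proved in \cite{DRS,BDLS}, and a fully adaptive one in \cite{TKRH}. Our passage from Fisher information to R\'enyi divergence uses Wang's interpolation argument for shift Harnack inequalities \cite[Proposition 2.3]{Wang}. Our treatment of subsampling follows \cite{MTZ}.

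\section{Preliminaries}\label{sec:pre}
\noindent \textbf{Empirical Risk Minimization:} Given a dataset $\mathcal D=\{x_1,\dots,x_n\}$, we minimize $F(w)=\frac1n\sum_i f(w,x_i)$ over $w\in\mathbb R^d$. We call $F$ $\beta$-smooth if $\nabla F$ is $\beta$-Lipschitz. We write $\|\cdot\|$ for the $l_2$ norm and $\circ$ for the coordinate-wise product. The letter $Z$ denotes a standard Gaussian variable or vector. In one dimension its density is $\phi$, its distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

\noindent \textbf{Differential Privacy (DP):} Two datasets are neighbors if one is obtained from the other by adding a record. For distributions $\PP,\QQ$, let
\[
\mathsf H_\epsilon(\PP,\QQ)=\sup_S\max\{\PP(S)-e^\epsilon\QQ(S),\ \QQ(S)-e^\epsilon\PP(S)\}.
\]
\begin{definition}[Differential Privacy]
An algorithm is $(\epsilon,\delta)$-DP if its output distributions on any two neighboring datasets satisfy $\mathsf H_\epsilon\le\delta$.
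\end{definition}
\noindent In this paper the output is always the whole trajectory $(w_1,\dots,w_T)$. Our benchmark is the curve of $\mu$-Gaussian DP \cite{DRS},
\[
\delta_\mu(\epsilon)=\mathsf H_\epsilon\big(\mathcal N(\mu,1),\mathcal N(0,1)\big)=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big),
\]
which is continuous and strictly increasing in $\mu$. The R\'enyi divergence is $\mathsf D_\alpha(\PP\|\QQ)=\frac1{\alpha-1}\log\E_{\QQ}(d\PP/d\QQ)^\alpha$.

\begin{thm}[Composition via R\'enyi Divergence \cite{Mironov}]\label{thm:composition}
Let $\PP,\QQ$ be laws of a $T$-round transcript, and let $\alpha>1$. Suppose that, given any history, the two conditional laws of the next round have $\mathsf D_\alpha\le\varepsilon_\alpha$ in both directions. Then $\mathsf H_\epsilon(\PP,\QQ)\le\delta$ for $\epsilon=T\varepsilon_\alpha+L/(\alpha-1)$.
\end{thm}

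\noindent \textbf{Gradient Clipping:} Fix $c>0$ and an integer $1\le p\le d$. As in \cite{XWD}, the operator $\mathsf{CP}$ scales a vector down to $l_2$ norm at most $c$, and then truncates each coordinate to magnitude at most $c/\sqrt p$. Ordinary $l_2$ clipping is the case $p=1$.

\noindent \textbf{Fisher Information:} A real variable $Y$ with absolutely continuous density $\rho$ has score $\psi=-\rho'/\rho$ and Fisher information $I(Y)=\E\psi(Y)^2$. We use three standard facts: $I(bY)=I(Y)/b^2$, adding an independent variable does not increase $I$, and $I(Y)\Var(Y)\ge1$.

\begin{thm}[Bounded Normal Mean \cite{Bickel,CS}]\label{thm:bnm}
Let $R(m)$ be the minimax squared-error risk for estimating $u\in[-m,m]$ from $u+Z$. It equals the largest Bayes risk of a prior on $[-m,m]$, and a symmetric least favorable prior attains it. For $m\le1.05$ this prior is uniform on $\{-m,m\}$. As $m\to\infty$, $m^2(1-R(m))\to\pi^2$.
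\end{thm}

\section{ModelMix with Cosine Weights}\label{sec:alg}
\subsection{Intuition}
\noindent Consider a uniform variable on a window of width $\bt$, plus Gaussian noise of scale $\sigma\ll\bt$. The density of the sum is nearly flat, except in two strips of width about $\sigma$ at the ends of the window. An observation falls in a strip with probability about $\sigma/\bt$, and the score there is about $1/\sigma$. The Fisher information is therefore about $1/(\sigma\bt)$. Its square root is the $1/\sqrt\tau$ in (\ref{eq:old}), and the chance of ever hitting a strip is the $T/\bt$ in $\delta$.

A density that falls off gradually across the whole window has a typical score of about $1/\bt$. Its Fisher information is about $1/\bt^2$, whatever the value of $\sigma$. However, Fisher information describes only infinitesimal shifts. A DP guarantee must also control rare events, for finite shifts in adaptively chosen directions. Theorem \ref{thm:RDP} provides this control.

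\subsection{Algorithm and Observations}
\noindent A {\em mixing law} is a symmetric distribution $\nu$ on $[-1/2,1/2]$. A draw $\xi\sim\nu$ gives the two ends of the window the weights $1/2\pm\xi$. With uniform $\nu$, Algorithm \ref{alg:mix} is ModelMix, with the widening applied to temporary copies of the two states. Unless stated otherwise, $\Delta_k\sim\mathcal N(0,\sigma^2\mathbf I_d)$.

\begin{algorithm}[h]
\caption{ModelMix with Mixing Law $\nu$}\label{alg:mix}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Dataset $\mathcal D$, sampling rate $q$, step size $\eta$, threshold $\tau$, initial states $w_{-1}=w_0$, independent noise $\Delta_{[1:T]}$.
\FOR{$k=1,\dots,T$}
\STATE Include each record in $S_k$ independently with probability $q$, and set $G_k=\sum_{x\in S_k}\mathsf{CP}(\nabla f(w_{k-1},x))$.
\STATE Set $e_k=w_{k-1}-w_{k-2}$ and $b_k(j)=\big(|e_k(j)|+\tau\mathbf 1\{|e_k(j)|<\tau\}\big)/\eta$ for each $j$.
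\STATE Draw $\xi_k\sim\nu^{\otimes d}$ and set $w_k=\frac12(w_{k-1}+w_{k-2})+\eta\,(b_k\circ\xi_k-G_k-\Delta_k)$.
\ENDFOR
\STATE \textbf{Output:} $w_1,\dots,w_T$.
\end{algorithmic}
\end{algorithm}

The widths $b_k(j)$ depend only on released states and are at least $\bt$. We also consider the {\em fixed-window} variant $b_k(j)=\bt$, which mixes within the central part of each window.

\begin{definition}[Cosine Law]\label{def:cos}
Let $\gamma\in(0,1/4]$ and $\Lambda\ge1$. Let $X$ have density $2\cos^2(\pi x)$ on $[-1/2,1/2]$, independently of $Z$. The law $\nu_{\gamma,\Lambda}$ is that of
\[
\xi=(1-\gamma)X+\Big[\frac{\gamma Z}{\sqrt{8\Lambda}}\Big]_{-\gamma/2}^{\gamma/2},
\]
where the brackets denote truncation to $[-\gamma/2,\gamma/2]$.
\end{definition}
\noindent Direct integration gives $I(X)=4\pi^2$ and $\Var(X)=\frac1{12}-\frac1{2\pi^2}$. The second summand smooths the ends of the density. We have $\Var(\xi)\le(1-\gamma)^2\Var(X)+\gamma^2/8<1/30$, compared with $1/12$ for uniform weights.

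\subsection{Utility Guarantee}
\noindent The next bound depends on the mixing law only through its variance, so it improves when uniform weights are replaced by cosine weights. Let $\bar g(w)=\frac1n\sum_i\mathsf{CP}(\nabla f(w,x_i))$.

\begin{thm}[Utility for a General Mixing Law]\label{thm:utility}
Suppose $F$ is $\beta$-smooth, $F(w_0)-\inf F\le\mathcal R_F$, $nq\ge1$, and $\nu$ has variance $\upsilon$. Let
\[
M=4c^2+\frac{d(\sigma^2+3\upsilon\bt^2)}{(nq)^2},\qquad \eta=\frac1{nq}\sqrt{\frac{3\mathcal R_F}{2\beta MT}},\qquad \tau=\eta\bt.
\]
Then Algorithm \ref{alg:mix} satisfies
\[
\frac1T\sum_{k=0}^{T-1}\E\langle\nabla F(w_k),\bar g(w_k)\rangle\le\sqrt{6\beta\mathcal R_FM/T}.
\]
\end{thm}
\begin{proof} See Appendix \ref{app:utility}. \end{proof}

When clipping is inactive, the left side is the average squared gradient norm. In general it is the quantity through which \cite[Theorem 3.2]{XWD} controls clipped descent.

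\section{Privacy Guarantees and Optimal Amplification}\label{sec:privacy}
\subsection{Calculation via Fisher Information}
\noindent We first isolate what the white-box adversary sees.

\begin{definition}[Window Game]
In each of $T$ rounds, an adversary uses the past observations and its own randomness to choose $b\in[\bt,\infty)^d$ and $v\in\mathbb R^d$, with $\|v\|\le c$ and $\|v\|_\infty\le c/\sqrt p$. It then observes
\[
Y=b\circ\xi+\sigma Z\ \text{ under }\QQ,\qquad Y=Bv+b\circ\xi+\sigma Z\ \text{ under }\PP,
\]
where $\xi\sim\nu^{\otimes d}$, $Z$ and $B\sim\mathrm{Bernoulli}(q)$ are fresh and independent. Let $\delta^\nu_T(\epsilon)$ be the supremum of $\mathsf H_\epsilon(\PP,\QQ)$ over all adversaries. We call the game $(\epsilon,\delta)$-DP if $\delta_T^\nu(\epsilon)\le\delta$.
\end{definition}

An adversary can simulate Algorithm \ref{alg:mix} on two neighboring datasets. It samples the common records itself, plays $b=b_k$, and takes $-v$ to be the clipped gradient of the extra record. Hence every guarantee for the game holds for Algorithm \ref{alg:mix}. In the other direction, the fixed-window variant with a linear loss realizes the adversary that always plays width $\bt$ and one fixed $v$.

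For $\sigma>0$, define
\[
a=\frac c\sigma,\qquad \theta_\nu=\sup_{b\ge\bt}\ \sigma^2I(b\xi+\sigma Z)\in(0,1],
\]
where $\xi\sim\nu$ is a scalar. For a fixed window, only $b=\bt$ is needed in the supremum.

\begin{thm}[R\'enyi Bound for Any Mixing Law]\label{thm:RDP}
Let $\mathcal A_0=1$ and
\[
\mathcal A_i=\Big(1+\theta_\nu\big(e^{i^2a^2/(2p)}-1\big)\Big)^{p(i-1)/i}\qquad(i\ge1).
\]
For every integer $\alpha\ge2$ and every $\delta\in(0,1)$, the game is $(\epsilon,\delta)$-DP with
\[
\epsilon=T\varepsilon_\alpha+\frac L{\alpha-1},\qquad
\varepsilon_\alpha=\frac1{\alpha-1}\log\sum_{i=0}^\alpha\binom\alpha i(1-q)^{\alpha-i}q^i\mathcal A_i .
\]
\end{thm}
\begin{proof} See Appendix \ref{app:RDP}. \end{proof}

At $\theta_\nu=1$ this is the exact R\'enyi formula for the subsampled Gaussian mechanism \cite{MTZ}. As $p\to\infty$, it tends to that formula with $\sigma$ replaced by $\sigma/\sqrt{\theta_\nu}$.

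\begin{cor}[Closed Form]\label{cor:closed}
Let $\gamma\in(0,1]$, and let $\mu>0$ satisfy $\mu^2\ge e^{\gamma+8a^2}\theta_\nu q^2a^2T$. For every $\delta\in(0,1)$, the game is $(\epsilon,\delta)$-DP with
\[
\epsilon=\mu^2+\max\Big\{\mu\sqrt{2L},\ \Big(\frac{12qa}{\sqrt\gamma}+\frac{4a^2}\gamma\Big)L\Big\}.
\]
\end{cor}
\begin{proof} See Appendix \ref{app:RDP}. \end{proof}

\subsection{Amplification from Cosine Weights}
\begin{thm}[Main Theorem: Amplification by $1/\tau$]\label{thm:main}
Run Algorithm \ref{alg:mix} with the law $\nu_{\gamma,\Lambda}$ and any data-independent additive noise, possibly zero. Define
\[
\mu=(1+3\gamma)\,\frac{2\pi qc\eta\sqrt T}{\tau},\qquad h=\frac{c\eta\sqrt\Lambda}{\gamma^{3/2}\tau},
\]
and suppose $h\le1/8$. For all $T,d\ge1$, $q\in(0,1]$ and $\delta\in(0,1)$, the algorithm is $\big(\epsilon,\ \delta+(1+e^\epsilon)dTe^{-\Lambda}\big)$-DP with
\[
\epsilon=\mu^2+\max\big\{\mu\sqrt{2L},\ 34h(q+h)L\big\}.
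\]
\end{thm}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

For a target budget $\epsilon_0$, take $\Lambda=\epsilon_0+\log(2dT/\delta)$. If $\epsilon\le\epsilon_0$, the total failure probability is then at most $2\delta$. Setting $\gamma=1/4$ and halving $\delta$ gives (\ref{eq:new}). If $h\le q$ and $T\ge60\Lambda L/\gamma^3$, the first entry of the maximum is the larger one, and $\epsilon=\mu^2+\mu\sqrt{2L}$. Since $l_1$ clipping implies $l_2$ clipping, the theorem also improves the dependence on $\tau$ in the Laplace case of \cite[Theorem 4.2]{XWD}.

It is argued in \cite{XWD} that mixing, being bounded, must be combined with Gaussian or Laplace noise. Cosine weights remove this requirement. Take $\sigma=0$, $\epsilon\le1$, $\delta\le1/2$ and $T$ sufficiently large. Then $\bt=O(qc\sqrt{TL}/\epsilon)$ suffices, and Theorem \ref{thm:utility} gives the usual DP-SGD rate $O\big(c\sqrt{\beta\mathcal R_FdL}/(n\epsilon)\big)$.

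\subsection{Tight Analysis of Uniform Weights}
\begin{lemma}\label{lem:uniform}
Let $J=2\int_{\mathbb R}\phi^2/\Phi\approx1.81$. For uniform $\nu$, we have $\theta_\nu\le J\sigma/\bt$, and the ratio of the two sides tends to $1$ as $\bt/\sigma\to\infty$.
\end{lemma}

\begin{thm}[Privacy Loss of Uniform Weights]\label{thm:uniform}
Fix $q\in(0,1]$ and $a>0$. Let $\nu$ be uniform, $p=1$ and $\lambda=T\sigma/\bt$. Let $\epsilon^*$ be the least $\epsilon$ such that Algorithm \ref{alg:mix} is $(\epsilon,\delta)$-DP for every loss function. For all $d,T,\bt,\delta$,
\[
\epsilon^*=O\Big(\frac{\lambda+L}{\sqrt{\log(2+L/\lambda)}}\Big).
\]
A lower bound of the same order holds in every dimension if $\bt\ge c+\sigma$ and $e^{-T/10}\le\delta\le\min\{\delta_*,\lambda^7\}$. The constant $\delta_*>0$ and the implied constants depend only on $q$ and $a$.
\end{thm}
\begin{proof} See Appendix \ref{app:uniform}, which also proves Lemma \ref{lem:uniform}. \end{proof}

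Throughout this range the lower bound is $\Omega(\sqrt L)$. So if $\bt\ge c+\sigma$, $T\ge10L$ and $\delta$ is small, a constant $\epsilon$ forces $\lambda^7<\delta$, that is, $\bt>\sigma T\delta^{-1/7}$.

Our upper bound is uniform in $d$. The following example shows that (\ref{eq:old}) is not, and must be read with $d$ fixed.

\begin{example}
Let $T=q=c=\sigma=\eta=1$, $d=\lfloor\sqrt\tau\rfloor$ and $v=d^{-1/2}(1,\dots,1)$, with $\tau\to\infty$. Under $\QQ$, a coordinate of $Y$ exceeds $\tau/2$ with probability $u_0=\frac1\tau\int_0^\tau\bar\Phi\le1/\tau$. Under $\PP$, the probability is $u_1=u_0+(\frac12+o(1))/(\tau\sqrt d)$. Let $S$ be the event that some coordinate exceeds $\tau/2$. Then $\QQ(S)\le\tau^{-1/2}$ and
\[
\PP(S)-\QQ(S)=(1-u_0)^d-(1-u_1)^d=(\tfrac12+o(1))\tau^{-3/4}.
\]
Hence $\epsilon=\tilde O(\tau^{-1/2})$ forces $\delta=\Omega(\tau^{-3/4})$, while (\ref{eq:old}) with $\tilde\delta=1/\tau$ would give $\delta=\tilde O(1/\tau)$.
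\end{example}

\subsection{Limiting Privacy Curves and Optimality}
\noindent We now turn to exact constants. The next theorem covers both small $c/\sigma$ and the combination of small $q$ with strong $l_\infty$ truncation.

\begin{thm}[Exact Limit for Every Mixing Law]\label{thm:limit}
Fix $m>0$ and $\epsilon\ge0$, and let $\bt=2m\sigma$. Let $T\to\infty$, with $q,a,p,d$ varying so that $a$ and $q^2a^2T$ stay bounded and $a^2/p\to0$. Put $\mu(\theta)=q\sqrt{T(e^{\theta a^2}-1)}$.
\begin{enumerate}[label=(\roman*)]
\item Every fixed mixing law satisfies $\delta_T^\nu(\epsilon)=\delta_{\mu(\theta_\nu)}(\epsilon)+o(1)$.
\item With $\theta^*=1-R(m)$, we have $\inf_\nu\delta_T^\nu(\epsilon)\ge\delta_{\mu(\theta^*)}(\epsilon)-o(1)$. For a fixed window, this bound holds and is attained by the least favorable prior of Theorem \ref{thm:bnm}, rescaled to $[-1/2,1/2]$.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix \ref{app:limit}. \end{proof}

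By (i) and Lemma \ref{lem:uniform}, the limiting parameter of uniform weights is asymptotic to $qa\sqrt{JT\sigma/\bt}$ for large $\bt/\sigma$, however large $p$ is. So in this limit $l_\infty$ truncation does not turn $1/\sqrt\tau$ into $1/\tau$. By (ii), when $\bt\le2.1\sigma$ an optimal fixed-window rule picks one end of the window with a fair coin.

\begin{thm}[Optimality of the Constant $2\pi$]\label{thm:optimal}
Fix $\epsilon\ge0$ and $\mu>0$. Let $T\to\infty$ with
\[
\frac{2\pi qc\sqrt T}{\bt}\to\mu,\qquad \frac\sigma\bt\to0,\qquad \frac{c^2\log(dT)}{\bt^2}\to0,\qquad \frac{\log^3(dT)}T\to0,
\]
where $\sigma=0$ is allowed. Then $\inf_\nu\delta_T^\nu(\epsilon)\to\delta_\mu(\epsilon)$, and cosine laws approach the infimum. The lower bound also holds for a fixed window and for asymmetric laws.
\end{thm}

\begin{cor}[Optimal Bounded Noise]\label{cor:queries}
Fix $\epsilon\ge0$ and $\delta\in(0,1)$, and define $\mu$ by $\delta_\mu(\epsilon)=\delta$. The infimum of all $A$ for which some i.i.d.\ noise supported in $[-A,A]$ answers $T$ adaptive scalar queries of sensitivity $c$ with $(\epsilon,\delta)$-DP is $(\pi+o(1))\,c\sqrt T/\mu$.
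\end{cor}
\begin{proof} See Appendix \ref{app:limit} for both statements. \end{proof}

In words, the best worst-case error is asymptotically $\pi$ times the standard deviation of the exactly calibrated Gaussian mechanism.

\subsection{Further Insights on Privacy Amplification}
\noindent The constant $2\pi$ is optimal among guarantees that use only the minimum width $\tau$, as those of \cite{XWD} do. A run of Algorithm \ref{alg:mix} may have wider windows and leak less. This does not change the order of $\tau$ that is needed.

\begin{remark}
Take $d=1$, one record with constant gradient $-c$, and all other gradients zero. For any mixing law, inequality (\ref{eq:gap}) gives $\E b_k^2=O((\bt+\sigma+c)^2)$. The statistic $\eta^{-1}\sum_k\big(w_k-\frac12(w_{k-1}+w_{k-2})\big)$ has mean $qcT$ with the record and $0$ without it. Its centered summands are martingale differences, so its variance is $O(T(\bt+\sigma+c)^2)$. By Chebyshev's inequality, Algorithm \ref{alg:mix} can be $(1,0.1)$-DP only if $\bt+\sigma+c=\Omega(qc\sqrt T)$.
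\end{remark}

Like \cite{XWD}, we measure amplification at a given $\sigma$ and $\tau$. Mixing also adds variance, and the Cram\'er--Rao inequality gives $\theta_\nu\ge\sigma^2/(\sigma^2+\upsilon\bt^2)$. In the Gaussian limit, no mixing law is therefore more private than Gaussian noise of the same total variance. The product of variance and Fisher information measures the overhead. For $\sigma\ll\bt$, it is about $J\bt/(12\sigma)$ with uniform weights, which is unbounded. With cosine weights and small $\gamma$, it is about $\pi^2/3-2\approx1.29$.

\section{Conclusion and Prospects}\label{sec:conclusion}
\noindent Changing the mixing weights improves the amplification of ModelMix from $1/\sqrt\tau$ to $1/\tau$, with the optimal leading constant. The original uniform weights provably cannot achieve this. Our results are theoretical, and we have not measured the effect of the new weights on test accuracy. Our lower bounds also rely on the whole trajectory being visible. It remains open how much more privacy mixing gives when only the final model is released.

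\appendices

\section{Proof of Theorem \ref{thm:utility}}\label{app:utility}
\noindent Put $\eta'=\eta nq$, $V=\eta'^2M$ and $u_k=\eta(b_k\circ\xi_k-G_k-\Delta_k)$. The update gives $e_{k+1}=-e_k/2+u_k$, and the widths satisfy $\eta^2\|b_k\|^2\le\|e_k\|^2+3d\tau^2$. Given the past, $\xi_k$, $G_k$ and $\Delta_k$ are independent, and $\xi_k$ and $\Delta_k$ are centered. Using $\|e_k/2+\eta G_k\|^2\le\frac12\|e_k\|^2+2\eta^2\|G_k\|^2$ and $\upsilon\le1/4$, we obtain
\begin{equation}\label{eq:gap}
\E\|e_{k+1}\|^2\le\tfrac34\E\|e_k\|^2+\eta^2\big(2\E\|G_k\|^2+d\sigma^2+3\upsilon d\bt^2\big).
\end{equation}
Since $\E\|G_k\|^2\le(nqc)^2+nqc^2\le2(nqc)^2$, the last term is at most $V$. As $e_1=0$, it follows that $\E\|e_k\|^2\le4V$ and $\E\|u_k\|^2\le\upsilon\E\|e_k\|^2+V\le2V$.

Let $z_k=w_{k-1}-e_k/3$. Then $z_1=w_0$ and $z_{k+1}=z_k+\frac23u_k$, and the conditional mean of $u_k$ is $-\eta'\bar g(w_{k-1})$. By smoothness,
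\[
\E F(z_{k+1})\le\E F(z_k)-\tfrac23\eta'\,\E\langle\nabla F(z_k),\bar g(w_{k-1})\rangle+\tfrac49\beta V .
\]
Replacing $\nabla F(z_k)$ by $\nabla F(w_{k-1})$ costs at most $\frac29\eta'c\beta\,\E\|e_k\|\le\frac29\beta V$, because $\eta'c\le\sqrt V/2$. Summing over $k$ gives
\[
\frac1T\sum_{k=0}^{T-1}\E\langle\nabla F(w_k),\bar g(w_k)\rangle\le\frac{3\mathcal R_F}{2\eta'T}+\beta\eta'M=\sqrt{6\beta\mathcal R_FM/T}.
\]

\section{Proof of Theorem \ref{thm:RDP} and Corollary \ref{cor:closed}}\label{app:RDP}
\noindent Rescale so that $\sigma=1$ and $c=a$. Let $Y=U+Z$, where $U$ is bounded and independent of $Z$, and let $\rho$ and $\psi$ be the density and score of $Y$. Differentiating $\rho(y)=\E\phi(y-U)$ gives
\begin{equation}\label{eq:score}
\psi(y)=y-\E[U\mid Y=y],\qquad \psi'(y)=1-\Var(U\mid Y=y)\le1.
\end{equation}
In particular, $\psi'$ is bounded. Since $\rho$ has Gaussian tails, the integrations by parts and differentiations below are justified. Integration by parts first gives Brown's identity (see \cite{Bickel}),
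\begin{equation}\label{eq:brown}
I(Y)=\E\psi'(Y)=1-\E\Var(U\mid Y).
\end{equation}
In the next two lemmas, $U$ is symmetric, $I(Y)\le\theta\le1$, and $\kappa(x)=\log(1-\theta+\theta e^x)$. The function $\kappa$ is convex and vanishes at $0$, so $\kappa(x)/x$ is nondecreasing for $x>0$.

\begin{lemma}\label{lem:mgf}
For all $t\in\mathbb R$, $\log\E e^{t\psi(Y)}\le\kappa(t^2/2)$.
\end{lemma}
\begin{proof}
For $j\ge2$, integration by parts and (\ref{eq:score}) give
\[
\E\psi^{2j}=(2j-1)\E[\psi^{2j-2}\psi']\le(2j-1)\E\psi^{2j-2}.
\]
Hence $\E\psi^{2j}\le(2j-1)!!\,\theta$ for $j\ge1$. The odd moments vanish by symmetry. Summing the power series gives $\E e^{t\psi}\le1+\theta(e^{t^2/2}-1)$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $v\in\mathbb R$ and $\ell(y)=\rho(y-v)/\rho(y)$. For every $i>1$,
\[
\log\E\ell(Y)^i\le\frac{i-1}i\,\kappa(i^2v^2/2).
\]
\end{lemma}
\begin{proof}
We use the interpolation of \cite[Proposition 2.3]{Wang}. The function $g=(i-1)\log\ell$ is smooth and has a bounded derivative. For $t\in[0,1]$, put
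\[
\omega(t)=\frac{i-t}{i-1},\qquad H(t)=\frac1{\omega(t)}\log\E e^{\omega(t)g(Y+tv)}.
\]
Then $H(0)=\frac{i-1}i\log\E\ell^i$ and $H(1)=\log\E\ell^i$.

Let $\E_t$ denote expectation under the density $\rho_t(y)\propto e^{\omega(t)g(y+tv)}\rho(y)$, and let $K_t=\E_t\log(\rho_t/\rho)$. Differentiation gives
\[
H'(t)=v\,\E_tg'(Y+tv)+\frac{\omega'(t)}{\omega(t)^2}K_t .
\]
Integration by parts gives $\omega(t)\E_tg'(Y+tv)=\E_t\psi(Y)$. Therefore
\[
H'(t)=\frac{i-1}{(i-t)^2}\Big((i-t)v\,\E_t\psi(Y)-K_t\Big).
\]
By Jensen's inequality, $\E_t[s\psi(Y)]-K_t\le\log\E e^{s\psi(Y)}$ for every $s$. Lemma \ref{lem:mgf} and the monotonicity of $\kappa(x)/x$ now give
\[
H'(t)\le\frac{i-1}{(i-t)^2}\,\kappa\big((i-t)^2v^2/2\big)\le\frac{i-1}{i^2}\,\kappa(i^2v^2/2).
\]
Integrate over $[0,1]$ and use $H(1)-H(0)=\frac1i\log\E\ell^i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:RDP}]
Condition on the adversary's randomness and on the history, so that $b$ and $v$ are fixed. Let $\ell$ now be the likelihood ratio of $v+b\circ\xi+Z$ with respect to $b\circ\xi+Z$. All expectations are under the latter law. The coordinates are independent, so Lemma \ref{lem:shift} with $\theta=\theta_\nu$ gives
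\[
\log\E\ell^i\le\frac{i-1}i\sum_{j=1}^d\kappa(x_j),\qquad x_j=\frac{i^2v_j^2}2 .
\]
Put $x_*=i^2a^2/(2p)$. Clipping ensures $x_j\le x_*$ and $\sum_jx_j\le px_*$. Hence $\sum_j\kappa(x_j)\le\frac{\kappa(x_*)}{x_*}\sum_jx_j\le p\kappa(x_*)$. This proves
\begin{equation}\label{eq:moments}
\E\ell^i\le\mathcal A_i\qquad\text{for all integers }i\ge0,
\end{equation}
the cases $i=0,1$ being equalities. The likelihood ratio of the round is $r=1-q+q\ell$. Expanding $\E r^\alpha$ and applying (\ref{eq:moments}) shows that $\mathsf D_\alpha(\PP\|\QQ)\le\varepsilon_\alpha$ for this round.

For the reverse direction it suffices to show $\E r^{1-\alpha}\le\E r^\alpha$. This is a case of \cite[Theorem 5]{MTZ}, and we include a short proof. The reflection $y\mapsto v-y$ exchanges the shifted and unshifted laws, so $\E\varphi(\ell)=\E[\ell\,\varphi(1/\ell)]$ for integrable $\varphi(\ell)$. Write $r^\alpha-r^{1-\alpha}=(r-1)S(r)$ with $S(r)=\sum_{|j|<\alpha}r^j$, and let $r'=1-q+q/\ell$. Applying the reflection on $\{\ell<1\}$ gives
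\[
\E[r^\alpha-r^{1-\alpha}]=q\,\E\big[(\ell-1)_+\big(S(r)-S(r')\big)\big].
\]
For $\ell>1$ we have $r'\le1$ and $rr'=1+q(1-q)(\ell-1)^2/\ell\ge1$. Since $S(x)=S(1/x)$ and $S$ increases on $[1,\infty)$, the integrand is nonnegative. Theorem \ref{thm:composition} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:closed}]
We may take $p=1$, which only enlarges the set of adversaries. By Bernoulli's inequality and $e^x-1\le xe^x$,
\begin{equation}\label{eq:Ai}
\mathcal A_i\le1+\tfrac12\theta_\nu a^2\,i(i-1)\,e^{i^2a^2/2}.
\end{equation}
Let $K\sim\Bin(\alpha-2,q)$. Averaging (\ref{eq:Ai}) over $i\sim\Bin(\alpha,q)$ and using $\log(1+x)\le x$ gives
\[
\varepsilon_\alpha\le\tfrac12\alpha\,\theta_\nu q^2a^2\,\Gamma_\alpha,\qquad \Gamma_\alpha=\E e^{(K+2)^2a^2/2}=\E e^{(K+2)aZ}.
\]
Set $\alpha_*=\min\{2\gamma/a^2,\sqrt\gamma/(2qa)\}$ and $N=\max\{1,\lfloor\alpha_*\rfloor-1\}$, so that $N\ge\alpha_*/3$.

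We claim that $\Gamma_\alpha\le e^{\gamma+8a^2}$ for $2\le\alpha\le N+1$. For $\alpha=2$ we have $\Gamma_2=e^{2a^2}$. Otherwise $\alpha\le\alpha_*$, so $y=\alpha a^2/4\le\gamma/2\le1/2$. Put $A=(2+(\alpha-2)q)a$. Hoeffding's lemma, applied to $K$ given $Z$, yields
\[
\Gamma_\alpha\le\E e^{AZ+yZ^2/2}=(1-y)^{-1/2}e^{A^2/(2(1-y))}\le e^{y+A^2}.
\]
Since $A^2\le8a^2+2(\alpha qa)^2\le8a^2+\gamma/2$, the claim follows.

Thus $T\varepsilon_\alpha\le\alpha\mu^2/2$ in this range. Choose $\alpha-1=\min\{N,\lceil\sqrt{2L}/\mu\rceil\}$. Then
\[
T\varepsilon_\alpha+\frac L{\alpha-1}\le\mu^2+\mu\sqrt{L/2}+\max\Big\{\mu\sqrt{L/2},\frac LN\Big\}\le\mu^2+\max\Big\{\mu\sqrt{2L},\frac{6L}{\alpha_*}\Big\}.
\]
Finally, $6/\alpha_*\le12qa/\sqrt\gamma+4a^2/\gamma$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\noindent Put $s=\gamma/\sqrt{8\Lambda}$. We first analyze an {\em ideal} game, in which each weight is the untruncated variable $(1-\gamma)X+sZ$ and the additive noise is that of the theorem.

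Consider the {\em reference} game with mixing law that of $X$, fixed width $(1-\gamma)\bt$, and Gaussian noise level $s\bt$. Any adversary for the ideal game can be simulated in the reference game. When it plays $(b,v)$, play the shift $v'_j=v_j\bt/b_j$, which is admissible because $b_j\ge\bt$. Then multiply coordinate $j$ of the observation by $b_j/\bt$, and add the additive noise. The result has the law of the ideal observation under both hypotheses.

The reference game has parameters
\begin{equation}\label{eq:reference}
a=\frac c{s\bt}=\sqrt{8\gamma}\,h,\qquad \theta a^2\le c^2I\big((1-\gamma)\bt X\big)=\frac{4\pi^2c^2}{(1-\gamma)^2\bt^2}.
\end{equation}
Since $h\le1/8$, we have $8a^2\le\gamma$. Also $e^\gamma/(1-\gamma)\le1+3\gamma$ on $[0,1/4]$, because the left side is convex and the inequality holds at both endpoints. Hence $e^{\gamma+8a^2}\theta q^2a^2T\le\mu^2$. Moreover,
\[
\frac{12qa}{\sqrt\gamma}+\frac{4a^2}\gamma=12\sqrt8\,qh+32h^2\le34h(q+h).
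\]
By Corollary \ref{cor:closed}, the transcript laws $\PP^\circ,\QQ^\circ$ of the ideal game satisfy $\mathsf H_\epsilon(\PP^\circ,\QQ^\circ)\le\delta$ for the stated $\epsilon$.

Now run the real and ideal games with the same randomness. Their transcripts agree unless one of the $dT$ Gaussian variables is truncated. This has probability at most
\[
dT\Pr(|Z|>\sqrt{2\Lambda})\le dTe^{-\Lambda}=:\delta'.
\]
For every event $S$, therefore,
\[
\PP(S)\le\PP^\circ(S)+\delta'\le e^\epsilon\QQ^\circ(S)+\delta+\delta'\le e^\epsilon\QQ(S)+\delta+(1+e^\epsilon)\delta'.
\]
The same holds with $\PP$ and $\QQ$ exchanged, which proves the theorem.

\section{Proof of Lemma \ref{lem:uniform} and Theorem \ref{thm:uniform}}\label{app:uniform}
\noindent Rescale so that $\sigma=\eta=1$. Then $c=a$, $\bt=\tau$ and $\lambda=T/\tau$.

\subsection{Fisher information}
\noindent Fix a width $b$. At the point $y-b/2$, the density of $b\xi+Z$ is $D(y)/b$, where $D(y)=\Phi(y)-\Phi(y-b)$. By symmetry,
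\[
b\,I(b\xi+Z)=2\int_{-\infty}^{b/2}\frac{D'(y)^2}{D(y)}\,dy .
\]
For $y\le b/2$ we have $0\le D'(y)\le\phi(y)$. Since $\phi/\Phi$ is decreasing, $\phi(y-b)/\phi(y)\ge\Phi(y-b)/\Phi(y)$, which says that $D'/D\le\phi/\Phi$. The integrand is thus at most $\phi^2/\Phi$, and $I(b\xi+Z)\le J/b$. As $b\to\infty$, the integrand tends to $\phi^2/\Phi$ pointwise. Dominated convergence proves Lemma \ref{lem:uniform}.

\subsection{Upper bound}
\noindent Write $x=L/\lambda$. For $i\le\alpha$ we have $\mathcal A_i\le1+\theta_\nu e^{\alpha^2a^2/2}$. Theorem \ref{thm:RDP} and Lemma \ref{lem:uniform} give
\[
\epsilon^*\le\frac{J\lambda e^{\alpha^2a^2/2}+L}{\alpha-1}.
\]
Take $\alpha=\max\{2,\lfloor\sqrt{2\log(2+x)}/a\rfloor\}$. Then $e^{\alpha^2a^2/2}\le e^{2a^2}(2+x)$ and $\alpha-1\ge\sqrt{2\log(2+x)}/(3a)$, which gives the claim.

\subsection{Lower bound}
\noindent Give all common records the loss $0$, and give the extra record the loss $-a\,w(1)$. We look only at the first coordinate. The trajectory determines $b_k$ and $Y_k=w_k-\frac12(w_{k-1}+w_{k-2})$. Given the past, $Y_k$ is distributed as $b_k\xi+Z$ under $\QQ$, and as $Ba+b_k\xi+Z$ under $\PP$.

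\medskip\noindent\textbf{Many windows are narrow.} Let $V_k=|e_k|+\tau$, and call round $k$ {\em narrow} if $V_k<10\tau$. In a narrow round, $\tau\le b_k\le10\tau$. The conditional mean of $|-e_k/2+b_k\xi_k|$ equals $|e_k|/2$ if $|e_k|\ge\tau$, and is at most $\tau$ otherwise. Since $a+1\le\tau$,
\[
\E[V_{k+1}\mid\text{past}]\le|e_k|/2+3\tau=V_k/2+5\tau/2 .
\]
This is at most $3V_k$ in narrow rounds and at most $\frac34V_k$ in the others. Let $n_k$ count the narrow rounds among the first $k$. Then $V_{k+1}3^{-n_k}(4/3)^{k-n_k}$ is a supermartingale. As $V_1=\tau\le V_{T+1}$, we get $\E4^{-n_T}\le(3/4)^T$. Markov's inequality gives
\begin{equation}\label{eq:narrow}
\PP(n_T\le T/10)\le4^{T/10}(3/4)^T\le e^{-T/10}\le\delta .
\end{equation}

\noindent\textbf{A test.} For a round of width $b$ and for $t\ge0$, the $\QQ$-probability of $\{Y_k>b/2+t\}$ is $\frac1b\int_t^{t+b}\bar\Phi$. Since $\bar\Phi(y-a)\ge e^{ay-a^2/2}\bar\Phi(y)$, its $\PP$-probability is at least $qe^{at-a^2/2}$ times as large. Choose $t_0=t_0(q,a)>0$ so that, for all $t\ge t_0$,
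\[
qe^{at-a^2/2}\ge e^{at/2+3},\qquad \bar\Phi(t+1)\ge e^{-t^2}.
\]
Fix $t\ge t_0$, and put $u=e^{-t^2}/(10\tau)$ and $u_0=ue^{-at/2-3}$. In a narrow round, the event above has $\PP$-probability at least $u$. Raise its threshold, as a function of $b$, until this probability is exactly $u$, and call the resulting event a {\em hit}. Its conditional $\QQ$-probability is at most $u_0$.

Let $T'=\lceil T/10\rceil$, so that $\lambda e^{-t^2}/100\le T'u\le\lambda/10$. Let $S_j$ be the event that at least $j$ hits occur among the first $T'$ narrow rounds, or among all of them if there are fewer. Put $\pi_j=\Pr(\Bin(T',u)\ge j)$. By (\ref{eq:narrow}), $\PP(S_j)\ge\pi_j-\delta$. By stochastic domination and a termwise comparison of binomial probabilities,
\[
\QQ(S_j)\le\Pr(\Bin(T',u_0)\ge j)\le\pi_j\,(u_0/u)^j(1-u)^{-T'}.
\]
Note that $1-u\ge e^{-2u}$. If $\pi_j\ge4\delta$, the inequality $\PP(S_j)\le e^{\epsilon^*}\QQ(S_j)+\delta$ therefore implies
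\begin{equation}\label{eq:test}
\epsilon^*\ge j(at/2+3)-2T'u-\log2 .
\end{equation}

\noindent\textbf{Choice of parameters.} We take $x_0\ge\max\{100,e^{t_0^2}\}$ sufficiently large, and then $\delta_*$ sufficiently small, both depending only on $q$ and $a$.

(1) Suppose $x\le x_0$. Take $t=t_0$ and $j=\lfloor T'u\rfloor$. A binomial median is at least the floor of the mean, so $\pi_j\ge1/2\ge4\delta$. By (\ref{eq:test}),
\[
\epsilon^*\ge j-3\ge\lambda e^{-t_0^2}/100-4 .
\]
Since $\lambda\ge L/x_0$ and $L$ is large, this is $\Omega(\lambda+L)$.

(2) Suppose $x>x_0$. Take $t=\sqrt{\log x}$ and $j=\lfloor L/(6\log x)\rfloor$. The assumption $\delta\le\lambda^7$ gives $6\log x\le6\log L+6L/7\le L$, so $j\ge1$. Also $j\le L\le T'$, and $T'u/j\ge1/(100x^2)\ge x^{-3}$. Hence
\[
\pi_j\ge\binom{T'}ju^j(1-u)^{T'}\ge x^{-3j}e^{-\lambda}\ge e^{-L/2-L/x}\ge4\delta .
\]
Using $j\ge L/(12\log x)$ in (\ref{eq:test}) gives
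\[
\epsilon^*\ge\frac{aL}{24\sqrt{\log x}}-\frac Lx=\Omega\Big(\frac{\lambda+L}{\sqrt{\log(2+x)}}\Big).
\]
The two cases together prove the theorem.

\section{Proof of Theorems \ref{thm:limit} and \ref{thm:optimal} and Corollary \ref{cor:queries}}\label{app:limit}
\noindent An adaptive adversary need not produce a convergent total variance. We therefore use a one-sided form of Lindeberg's replacement argument.

\begin{lemma}\label{lem:clt}
Suppose $d\PP/d\QQ=r_1\cdots r_T$, where $r_k>0$ is the conditional likelihood ratio of round $k$. Suppose that under $\QQ$, given any history, $\E|r_k-1|^3\le\zeta_T/T$, where $\zeta_T\to0$. Let $\mu_T$ be bounded.
\begin{enumerate}[label=(\roman*)]
\item If all conditional variances of the $r_k$ are at most $\mu_T^2/T$, then $\mathsf H_\epsilon(\PP,\QQ)\le\delta_{\mu_T}(\epsilon)+o(1)$.
\item If all of them are at least $\mu_T^2/T$, then $\mathsf H_\epsilon(\PP,\QQ)\ge\delta_{\mu_T}(\epsilon)-o(1)$.
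\end{enumerate}
The error terms depend only on $\epsilon$, $T$, $\zeta_T$ and the bound on $\mu_T$.
\end{lemma}
\begin{proof}
Write $\Pi=r_1\cdots r_T$. The two suprema in $\mathsf H_\epsilon$ equal $1-e^\epsilon+\E(e^\epsilon-\Pi)_+$ and $e^\epsilon\E(e^{-\epsilon}-\Pi)_+$. So it suffices to compare $\E(K-\Pi)_+$ with $\E(K-e^{\mu_TZ-\mu_T^2/2})_+$ for fixed $K>0$.

Fix $\iota>0$. By mollification, choose a smooth convex $g$ that is within $\iota$ of $(K-x)_+$ and equals it outside $[K/2,2K]$. Let $V(t,x)=\E g(xe^{\sqrt tZ-t/2})$. The functions $x^jg^{(j)}(x)$ are bounded on $(0,\infty)$ for $0\le j\le4$, and hence so are $x^j\partial_x^jV$. Furthermore, $\partial_tV=\frac12x^2\partial_x^2V\ge0$, so $\partial_t^2V$ is bounded too. There is therefore a constant $C=C(g)$ such that
\[
\big|V(t,xr)-V(t,x)-(r-1)x\,\partial_xV(t,x)-(r-1)^2\partial_tV(t,x)\big|\le C|r-1|^3
\]
for all $r>0$. For $r\ge1/2$ this is Taylor's theorem, and for $r<1/2$ every term on the left is bounded.

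Put $s=\mu_T^2/T$. In case (i), $\E r_k=1$ and $\partial_tV\ge0$ give, conditionally on the history,
\[
\E V(t,xr_k)\le V(t,x)+s\,\partial_tV(t,x)+C\zeta_T/T\le V(t+s,x)+C'(s^2+\zeta_T/T).
\]
Apply this for $k=T,\dots,1$, with $t=(T-k)s$ and $x=r_1\cdots r_{k-1}$. We obtain
\[
\E g(\Pi)\le V(\mu_T^2,1)+C'(\mu_T^4/T+\zeta_T).
\]
In case (ii) the inequalities are reversed and the error terms change sign. Let $T\to\infty$ and then $\iota\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Take $\sigma=1$, and condition on the adversary's randomness. In each round $r=1+q(\ell-1)$, where $\ell=\E[e^{\langle v,Z\rangle-\|v\|^2/2}\mid Y]$. For bounded $a$, Jensen's inequality gives
\begin{equation}\label{eq:third}
\E|r-1|^3\le q^3\,\E\big|e^{\langle v,Z\rangle-\|v\|^2/2}-1\big|^3=O(q^3a^3),
\end{equation}
uniformly in the mixing law, the widths and $d$. Since $Tq^3a^3=O(T^{-1/2})$, Lemma \ref{lem:clt} applies.

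By (\ref{eq:moments}), $\Var(r)\le q^2(\mathcal A_2-1)$, and
\[
\log\mathcal A_2\le\tfrac p2\,\theta_\nu(e^{2a^2/p}-1)=(1+o(1))\theta_\nu a^2 .
\]
Hence $T\Var(r)\le\mu(\theta_\nu)^2+o(1)$, which gives the upper bound in (i).

For the lower bounds, let the adversary always play one width $b\ge2m$ in all coordinates, and the shift with $p$ coordinates equal to $t=a/\sqrt p$ and the rest zero. Then
\[
\Var(r)=q^2\big((1+\chi_\nu(t))^p-1\big),\qquad \chi_\nu(t)=\int\frac{(\rho_\nu(y-t)-\rho_\nu(y))^2}{\rho_\nu(y)}\,dy,
\]
where $\rho_\nu$ is the density of $b\xi+Z$.

Suppose $t_n\to0$ and $\nu_n\to\nu$ weakly on $[-1/2,1/2]$. Then $\rho_{\nu_n}\to\rho_\nu$ and $\rho'_{\nu_n}\to\rho'_\nu$ pointwise, and $|\rho''_{\nu_n}|\le1$. By Fatou's lemma,
\begin{equation}\label{eq:fatou}
\liminf_n\ \chi_{\nu_n}(t_n)/t_n^2\ge I(b\xi+Z),\qquad \xi\sim\nu .
\end{equation}
For fixed $\nu$, this gives $T\Var(r)\ge\mu(I(b\xi+Z))^2-o(1)$. Apply Lemma \ref{lem:clt}, and choose $b$ with $I(b\xi+Z)$ arbitrarily close to $\theta_\nu$. This proves (i).

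For (ii), take $b=2m$. By (\ref{eq:brown}), $I(2m\xi+Z)$ is one minus the Bayes risk of the law of $2m\xi$. It is thus at least $\theta^*$, with equality for the least favorable prior. The set of all laws on $[-1/2,1/2]$ is weakly compact, so (\ref{eq:fatou}) implies $\inf_\nu\chi_\nu(t)\ge(\theta^*-o(1))t^2$. Lemma \ref{lem:clt} now gives the lower bound uniformly in $\nu$. This argument uses a fixed window and does not use symmetry. Attainment follows from the upper bound in (i) for a fixed window.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
For the lower bound, fix $m$ and use the adversary from the proof of Theorem \ref{thm:limit}(ii). For large $T$ we have $\sigma\le\bt/(2m)$. Adding independent Gaussian noise to each observation raises the noise level to $\bt/(2m)$ and cannot increase $\mathsf H_\epsilon$. In the resulting game, $a=2mc/\bt\to0$ and
\[
\mu(\theta^*)^2\to\mu^2\,m^2(1-R(m))/\pi^2 .
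\]
Apply Theorem \ref{thm:limit}(ii), and then let $m\to\infty$ using Theorem \ref{thm:bnm}. This gives $\liminf_T\inf_\nu\delta_T^\nu(\epsilon)\ge\delta_\mu(\epsilon)$.

For the upper bound, fix $\gamma$ and use $\nu_{\gamma,\Lambda}$ with $\Lambda=\log(dT^2)$. By Appendix \ref{app:main}, it suffices to bound the reference game, at an additive cost of $(1+e^\epsilon)/T$. In that game $a=\sqrt{8\Lambda}\,c/(\gamma\bt)\to0$, and $Tq^3a^3=O(\Lambda^{3/2}/\sqrt T)\to0$. So (\ref{eq:third}) verifies the moment condition of Lemma \ref{lem:clt}. By (\ref{eq:moments}), (\ref{eq:Ai}) and (\ref{eq:reference}),
\[
T\Var(r)\le Tq^2\theta a^2e^{2a^2}\le\frac{\mu^2}{(1-\gamma)^2}+o(1).
\]
Hence $\limsup_T\inf_\nu\delta_T^\nu(\epsilon)\le\delta_{\mu/(1-\gamma)}(\epsilon)$. Let $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:queries}]
Query answering is the fixed-window game with $d=q=1$, $\sigma=0$ and $\bt=2A$, where $v$ is the difference between the values of the query on the two datasets. A repeated counting query, scaled by $c$, realizes the constant shift $v=c$. Apply Theorem \ref{thm:optimal} with $A=\pi c\sqrt T/\mu'$. If $\mu'<\mu$, some cosine law is $(\epsilon,\delta)$-DP for all large $T$. If $\mu'>\mu$, then for all large $T$ no law supported in $[-A,A]$ is $(\epsilon,\delta)$-DP.
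\end{proof}

\end{document}
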